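\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\Vinv}{V_{\mathrm{inv}}}
\newcommand{\Vsp}{V_{\mathrm{sp}}}
\newcommand{\Xinv}{X_{\mathrm{inv}}}
\newcommand{\Xsp}{X_{\mathrm{sp}}}
\newcommand{\scond}{s_{\mathrm{cond}}}
\newcommand{\Nstat}{N_{\mathrm{stat}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{construction}[theorem]{Construction}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Does the Hardness of Spurious Correlation Removal\\
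Need an Invariance Penalty?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An invariant direction can be identifiable and still be hard to compute.
\citet{zhou2026} derive such a gap from a black-box sparse recovery primitive,
by tuning an invariance penalty and estimating the penalized score over a net of
the Grassmannian. We give a simpler proof of their theorem, for the same instances
and the same score. It rests on one inequality: deleting the spurious coordinate
of a direction never lowers its score. Identifiability follows at once, and the
learner can discard that coordinate. The proof needs no tuning, case analysis or
covariance concentration. It works for every penalty weight $\lambda\ge0$, with a
total sample size that does not depend on the environments.
\end{abstract}

\section{Introduction}

A predictor that relies on unstable features may break when the data distribution
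changes. Invariant learning tries to prevent this by comparing several training
environments \citep{peters2016,arjovsky2019}. The main theorem of
\citet[Theorem~3.8, with its restatement Theorem~3.9]{zhou2026} is a conditional
limit on this approach. They append one environment-dependent coordinate to a hard
supervised problem. In the resulting instances, the invariant line uniquely
maximizes a population score and exhaustive search finds it from polynomially many
samples, but no efficient algorithm does.

Their score is a predictive term minus $\lambda$ times an invariance penalty, and
most of their argument concerns the penalty. They evaluate it, divide directions
into those with a large and a small spurious component, and choose the dividing
threshold and $\lambda$ to obtain a uniform margin. They then estimate the penalty
over a net of lines and over all pairs of environments. We ask whether any of these
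steps is needed.

None is. The predictive term already contains a factor that shrinks when weight
moves onto the appended coordinate. The penalty is nonnegative, and it is zero when
that coordinate has no weight. So deleting the coordinate can only improve both
terms, and there is no tradeoff to balance.

This gives two simplifications. First, a one-line inequality
(Lemma~\ref{lem:delete}) replaces the margin analysis, and the large $\lambda$ and
the bounds on $\mathrm{Var}(Y)$ go with it. Second, the learner only has to
maximize the empirical score of the primitive (Lemma~\ref{lem:learn}), so it
estimates no covariances. The construction, the check of its validity and the
hardness reduction are due to Zhou et al.; we prove them again in full and use none
of their lemmas. Their separate results on Gaussian estimation rates are not
treated here.

\section{Problem Formulation}

We recall the model of \citet[Section~2]{zhou2026}. Write $P_V$ for orthogonal
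projection onto $V$, and $\mathrm{Gr}(1,d)$ for the set of lines through the origin
of $\R^d$.

\begin{definition}[SC Instance]
Let $\Vinv\subseteq\R^d$ be a subspace and $\Vsp=\Vinv^\perp$. Put
$\Xinv=P_{\Vinv}X$ and $\Xsp=P_{\Vsp}X$. A finite family
$(\mathbb P_e)_{e\in\mathcal E}$ of laws of $(X,Y)\in\R^d\times\R$ is a
\emph{spurious correlation (SC) instance} if \textbf{(C1)} the law of $Y$ given
$\Xinv$ does not depend on $e$, and \textbf{(C2)} the law of $\Xsp$ given $\Xinv$
does.
\end{definition}

\begin{definition}[Environment Separation]
Fix orthonormal coordinates $X_{\mathrm{sp},j}$ on $\Vsp$. When $\Xinv$ has the same
law in all environments, as it will here, the separation $\gamma\ge0$ is given by
\[
\gamma^2=\E\Big[\max_{j}\max_{e,e'}
\big(\E_e[X_{\mathrm{sp},j}\mid\Xinv]-\E_{e'}[X_{\mathrm{sp},j}\mid\Xinv]\big)^2\Big].
\]
\end{definition}

\paragraph{Goal and metric.}
A learner receives independent samples from each environment and estimates $\Vinv$.
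Its error is measured by $\dist(V,V')=\|P_V-P_{V'}\|_F$. For unit vectors $x,x'$,
\begin{equation}\label{eq:dist}
\dist(\spn x,\spn x')^2=\|xx^\top-x'x'^\top\|_F^2=2-2\langle x,x'\rangle^2 .
\end{equation}
In particular, two lines are never more than $\sqrt2$ apart.

\section{The Computational--Statistical Gap}

We state the assumption, build the instances, and derive the theorem from four short
lemmas. Their proofs are in Appendix~\ref{app:proofs}.

\subsection{The Black-Box Primitive}

The following is the part of Hypothesis~3.2 of \citet{zhou2026} that we use.

\begin{hypothesis}[Supervised Recovery Primitive]\label{hyp}
There are an average-case problem and a randomized polynomial-time sampler
$\mathcal R$ such that, for a planted input $A$ with size parameter $m$,
$\mathcal R(A)$ produces i.i.d.\ pairs $(Z,Y)\in\R^{d_Z}\times\R$ with finite second
moments. Here $2\le d_Z=\mathrm{poly}(m)$, and there is a hidden unit vector $v$
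with these properties.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item \emph{Signal.} The quantity $\scond:=(\E[\E[Y\mid v^\top Z]^2])^{1/2}$ is at
least a positive constant.
\item \emph{Score.} An even function $\Phi:\mathbb S^{d_Z-1}\to[0,1]$ has $v$ as its
maximizer, unique up to sign. For some constants $c,\delta>0$,
\begin{equation}\label{eq:margin}
\dist(\spn u,\spn v)\ge\delta\quad\Longrightarrow\quad\Phi(u)\le\Phi(v)-c .
\end{equation}
\item \emph{Estimation.} For any constants $\varepsilon,\beta>0$, polynomially many
samples give an estimate $\hat\Phi$ that, with probability at least $1-\beta$, is
within $\varepsilon$ of $\Phi$ throughout the candidate class $\mathcal C$ of
exhaustive search. A candidate class is a finite set of unit vectors that can be
listed and scored in exponential time, and is fine enough to contain some $u_0$ with
$\Phi(u_0)\ge\Phi(v)-c/2$.
\item \emph{Hardness.} A polynomial-time algorithm that uses polynomially many
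samples to find a unit vector $u$ with $|\langle u,v\rangle|=\Omega(1)$ gives a
polynomial-time solver for the average-case problem. No such solver has constant
success probability.
\end{enumerate}
\end{hypothesis}

\paragraph{Status of the assumption.}
We have dropped the null case, the sparsity of $v$, the requirement that $Y$ depend
on $Z$ only through $v^\top Z$, and the moment bounds for covariance concentration.
We have also written out two conventions on which the original proof relies: $v$ is
the maximizer of $\Phi$, and the search class contains a good candidate.
Appendix~\ref{app:status} checks that neither asks for more than that proof does.

\subsection{Embedding into SC Instances}

\begin{construction}[Hard Family of Zhou et al.]\label{con}
Fix $2\le|\mathcal E|\le\mathrm{poly}(m)$ and real shifts $\mu_e$ with
$\Delta_\mu:=\max_{e,e'}|\mu_e-\mu_{e'}|>0$. To sample from environment $e$, take a
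fresh pair $(Z,Y)$ from $\mathcal R(A)$ and an independent $\eta\sim\mathcal N(0,1)$.
Output $(X,Y)$, where
\[
X=(Z,W)\in\R^d,\qquad W=\mu_eY+\eta,\qquad d=d_Z+1 .
\]
For a unit vector $u\in\R^{d_Z}$ let $L(u):=\spn\{(u,0)\}$, and set $\Vinv:=L(v)$.
The coordinates on $\Vsp$ are $W$ and the coordinates of $Z$ along an orthonormal
basis of $v^\perp$.
\end{construction}

This procedure runs in polynomial time and does not use $v$, so the family is
samplable.

\begin{lemma}[Validity and Separation]\label{lem:valid}
Construction~\ref{con} is an SC instance, and $\gamma=\Delta_\mu\scond$.
\end{lemma}

\paragraph{The score.}
Every $V\in\mathrm{Gr}(1,d)$ is spanned by a unit vector
\begin{equation}\label{eq:polar}
x=(ru,a),\qquad \|u\|=1,\quad r\in[0,1],\quad r^2+a^2=1,
\end{equation}
where $u$ is arbitrary if $r=0$. In this notation, the invariance--predictivity score
of Zhou et al.\ is
\[
S(V)=r^2\Phi(u)-\lambda T(V),\qquad
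T(V)=\max_{e\ne e'}\big(\Cov_e(Y,x^\top X)-\Cov_{e'}(Y,x^\top X)\big)^2 .
\]
They take $\lambda$ sufficiently large. We allow any $\lambda\ge0$.

\begin{lemma}[Deleting the Spurious Coordinate]\label{lem:delete}
For $V$ as in \eqref{eq:polar}, we have $T(L(u))=0$ and
\begin{equation}\label{eq:key}
S(V)\le r^2\Phi(u)\le\Phi(u)=S(L(u)).
\end{equation}
Consequently $\Vinv$ is the only maximizer of $S$.
\end{lemma}

\subsection{Learnability vs.\ Hardness}

By \eqref{eq:key}, nothing is lost by searching only among the lines $L(u)$. Our
learner therefore pools the environments, discards $W$, and returns
\begin{equation}\label{eq:learner}
\hat V=L(\hat u),\qquad \hat u\in\operatorname*{arg\,max}_{u\in\mathcal C}\hat\Phi(u).
\end{equation}
Fix a failure probability $\beta$, and let $\Nstat=\mathrm{poly}(m)$ be the sample
size in (P3) for $\varepsilon=c/5$.

\begin{lemma}[Exhaustive Search]\label{lem:learn}
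From $\Nstat$ samples in total, the exponential-time learner \eqref{eq:learner}
achieves $\dist(\hat V,\Vinv)<\delta$ with probability at least $1-\beta$.
\end{lemma}

Conversely, the spurious coordinate can be deleted from the output of any learner.

\begin{lemma}[Reduction]\label{lem:reduce}
Let $0<\delta_0<\sqrt2$. Suppose a polynomial-time learner achieves
$\dist(\hat V,\Vinv)\le\delta_0$ with probability $p$ from $N=\mathrm{poly}(m)$
samples of Construction~\ref{con}. Then $N$ samples of the primitive suffice to find,
in polynomial time and with probability at least $p$, a unit vector $u$ with
$\langle u,v\rangle^2\ge1-\delta_0^2/2$.
\end{lemma}

\begin{theorem}[Computational Hardness and the Gap]\label{thm:main}
Under Hypothesis~\ref{hyp}, Construction~\ref{con} is a samplable family of SC
instances. Its separation $\gamma=\Delta_\mu\scond$ is tunable through the shifts,
and is $\Theta(1)$ when $\Delta_\mu$ and $\scond$ are. Moreover:
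\begin{enumerate}[label=(\alph*),leftmargin=*]
\item for every $\lambda\ge0$, the line $\Vinv$ is the unique maximizer of $S$ on
$\mathrm{Gr}(1,d)$, and $T(\Vinv)=0$;
\item with $\Nstat=\mathrm{poly}(m)$ samples, exhaustive search recovers $\Vinv$ to
distance less than $\delta$ with probability at least $1-\beta$;
\item for every constant $\delta_0\in(0,\sqrt2)$, a polynomial-time learner that
reaches distance $\delta_0$ with constant probability, from $\Nstat$ or any other
polynomial number of samples, gives a polynomial-time solver for the average-case
problem. Hence there is no such learner.
\end{enumerate}
\end{theorem}

\begin{proof}
The opening claims are Lemma~\ref{lem:valid}. Parts (a) and (b) are
Lemmas~\ref{lem:delete} and~\ref{lem:learn}. Part (c) follows from
Lemma~\ref{lem:reduce} and (P4), since $1-\delta_0^2/2$ is a positive constant.
\end{proof}

This contains Theorem~3.8 of \citet{zhou2026}, and (b) and (c) together are their
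Theorem~3.9.

\begin{remark}[Accuracy and environments]
Part (b) applies at every radius at which the primitive has a margin. The original
proof uses a margin at radius $0.1$ or below to reach accuracy $0.1$, and (b) then
gives that accuracy too. Whenever $\delta<\sqrt2$ we may take $\delta_0=\delta$, so
that both sides of the gap concern the same task. Two environments suffice, and
$\Nstat$ depends on neither $|\mathcal E|$ nor $\Delta_\mu$.
\end{remark}

\paragraph{Related Work.}
The closest work is \citet{zhou2026}, which contains the only earlier proof of the
theorem that we know. Our Lemmas~\ref{lem:valid} and~\ref{lem:reduce} follow their
Lemmas~3.4 and~3.7, including the projection onto the $Z$-block. Our contribution is
to notice that this projection also improves the score, which lets
Lemmas~\ref{lem:delete} and~\ref{lem:learn} replace their Lemmas~3.5 and~3.6. The
comparison of empirical and population maximizers in Lemma~\ref{lem:learn} is the
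textbook one \citep[Section~5.2]{vaart1998}. Spurious features generated from the
label appear in \citet{arjovsky2019} and \citet{rosenfeld2021}. Proving a statistical
task hard by simulating its samples from an average-case input is the approach of
\citet{berthet2013}. In a different model, \citet{gu2025} show that it is NP-hard to
decide whether two environments share a nontrivial invariant linear predictor.

\section{Conclusion}

The gap of Zhou et al.\ follows from appending one coordinate and deleting it again.
Of the invariance penalty we used only that it is nonnegative and vanishes on the
lines $L(u)$, so any other penalty with these properties would serve. The proof also
locates the difficulty of these instances in the single-environment primitive. Like
the original, the result is conditional on that primitive.

\appendix

\section{Logical Status of the Primitive}\label{app:status}

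This appendix compares Hypothesis~\ref{hyp} with Hypothesis~3.2 of
\citet{zhou2026}. It is not part of the proof. Properties (P1) and (P2) come from
their clause (ii), with $\Phi,c,\delta$ standing for
$\Phi_P,c_{\mathrm{prim}},\delta_{\mathrm{prim}}$. Property (P3) comes from clause
(iii), and (P4) from clauses (iv) and (v).

\paragraph{The maximizer.}
Their clause (ii) displays only \eqref{eq:margin}. That $v$ is the population
maximizer is stated in the paragraph after their hypothesis. Their Appendix~F.7 uses
something stronger, namely a margin at arbitrarily small radii.

We use uniqueness of the maximizer only for part (a), and no proof can avoid it:
since $S(L(u))=\Phi(u)$, part (a) implies it. It does not follow from
\eqref{eq:margin} at a single radius. To see this, choose a unit vector
$u_1\ne\pm v$ with $\pm u_1\notin\mathcal C$ and $\dist(\spn u_1,\spn v)<\delta$, and
reset $\Phi(\pm u_1):=\Phi(v)$. Every other requirement still holds, but $L(u_1)$ now
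ties with $\Vinv$ for every $\lambda$. If only the displayed margin is assumed, parts
(b) and (c), and so the gap, hold with the same proofs.

\paragraph{The candidate class.}
Their clause (iii) leaves the class unspecified. Their Appendix~F.8 takes a net of
lines, estimates $S$ on it to within $c_{\mathrm{mar}}/4$, and applies a margin
$c_{\mathrm{mar}}$ for $S$. That step presupposes a line $V$ in the net with
$S(V)\ge S(\Vinv)-c_{\mathrm{mar}}/2$. Let $\mathcal C$ consist of the vectors $u$
that \eqref{eq:polar} assigns to the lines of the net; these are the points at which
their learner estimates $\Phi$. By \eqref{eq:key}, their margin for $S$ gives
\eqref{eq:margin} at the same radius with $c=c_{\mathrm{mar}}$, and the vector $u_0$
assigned to $V$ has $\Phi(u_0)\ge S(V)\ge\Phi(v)-c/2$. So their net supplies a
candidate class in the sense of (P3). Any searchable class containing $v$ is one too.

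\paragraph{The overlap.}
In (P4) we read ``constant overlap'' as any positive constant. If a decoder requires
$|\langle u,v\rangle|\ge\rho$ for one particular $\rho<1$, then
Lemma~\ref{lem:reduce} gives part (c) for all $\delta_0\le\sqrt{2(1-\rho^2)}$. This
still includes a constant in $(0,1/2)$, which is what their theorem asserts.

\section{Complete Proofs}\label{app:proofs}

All four proofs use the fact that $(Z,Y)$ has the same law in every environment.

\subsection{Proof of Lemma~\ref{lem:valid}}

We have $\Xinv=(v^\top Z)\,(v,0)$, so the joint law of $(\Xinv,Y)$ does not depend on
$e$. This gives (C1). The spurious coordinates other than $W$ are functions of $Z$,
so their conditional means given $\Xinv$ do not depend on $e$ either. For the last
coordinate,
\[
\E_e[W\mid\Xinv]=\mu_e\,\E[Y\mid v^\top Z].
\]
Hence $\gamma=\Delta_\mu\scond$. This is positive by (P1), which gives (C2). \qed

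\subsection{Proof of Lemma~\ref{lem:delete}}

The covariance of $Y$ with $(u,0)^\top X=u^\top Z$ does not depend on $e$. So
$T(L(u))=0$ and $S(L(u))=\Phi(u)$. Since $\lambda T\ge0$ and $\Phi\ge0$,
\[
S(V)\le r^2\Phi(u)\le\Phi(u)\le\Phi(v)=S(\Vinv).
\]
As $v$ is a strict maximizer up to sign, $\Phi(v)>0$. Equality throughout therefore
forces $u=\pm v$ and then $r=1$, that is, $V=\Vinv$. \qed

\subsection{Proof of Lemma~\ref{lem:learn}}

The pooled pairs $(Z,Y)$ are $\Nstat$ i.i.d.\ samples of the primitive. By (P3), with
probability at least $1-\beta$ we have $|\hat\Phi-\Phi|\le c/5$ on $\mathcal C$. On
that event,
\[
\Phi(\hat u)\ge\hat\Phi(\hat u)-\tfrac c5\ge\hat\Phi(u_0)-\tfrac c5
\ge\Phi(u_0)-\tfrac{2c}5>\Phi(v)-c .
\]
By \eqref{eq:dist} and \eqref{eq:margin},
$\dist(L(\hat u),\Vinv)=\dist(\spn\hat u,\spn v)<\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:reduce}}

Divide the $N$ primitive samples among the environments and append $W=\mu_eY+\eta$
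to each. The result has exactly the law of Construction~\ref{con}. Run the learner,
write a unit vector spanning its output as $(ru,a)$ as in \eqref{eq:polar}, and
return $u$. Whenever the learner succeeds, \eqref{eq:dist} gives
\[
\langle u,v\rangle^2\ge r^2\langle u,v\rangle^2
=1-\tfrac12\dist(\hat V,\Vinv)^2\ge1-\tfrac12\delta_0^2 .
\]
Each step takes polynomial time. \qed

\end{document}
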